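# Periodically Switched Abstractions of Stable Linear Systems Can Be Polynomially Smaller and More Precise than Time-Invariant Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced-order model is a sound abstraction for safety verification once its peak output error is bounded over all admissible inputs. For a linear time-invariant (LTI) system, the reduced model is customarily LTI as well. We prove that this restriction can cost a polynomial factor in both order and precision.

Consider a stable system started at rest, with $m$ amplitude-bounded inputs, $p$ outputs, Hankel singular values $\sigma_j$, and a large ratio $N$ between its slowest and fastest time scales. For each $\varepsilon>0$ and each $k$, we construct a periodically switched abstraction of order at most $k+(m+p)N^{1-c(\varepsilon)}$, where $c(\varepsilon)>0$. Its peak error is at most $\sqrt m\,N^{\varepsilon}\sigma_{k+1}$, plus a term smaller than every power of $1/N$ relative to the scale of the system. For almost all members of a family of single-input single-output (SISO) systems, this gives error $N^{-1/2+\varepsilon}$ with $N^{1-c}$ states, whereas every LTI model with at most $N/(100\ln N)$ states has error at least $1/80$.

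Conversely, for SISO systems and up to logarithmic factors in order and error, time variation improves the error of a $k$-state linear model by at most a factor $\sqrt k$, and reduces the order at most quadratically. The exponent of $\sqrt k$ is sharp. The results are asymptotic, and the exponent $c$ that we obtain is very small.

## 1 Introduction

The cost of reachability analysis grows quickly with the number of state variables. One remedy is to analyze a smaller model whose outputs stay within a known distance $\delta$ of the true outputs, and to tighten the safety specification by $\delta$. Tran, Nguyen, Xiang and Johnson [1] call such a model an *output abstraction*. Its order determines the cost of verification, and its precision $\delta$ determines which properties can be verified.

The basic question about this method is how precise an abstraction of a given order can be. For an LTI system, model reduction searches among LTI models. Verification imposes no such restriction. Hybrid reachability tools accept models that switch periodically, and [1] already uses them, although only when the original system itself switches.

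It is natural to expect that a clock is useless for approximating a system that has none. We show that this expectation is false for the peak error under bounded inputs, which is the error that safety verification requires. We also determine the exponent of the largest possible gain in precision for SISO systems.

### 1.1 Related Work

Reduced models were applied to reachability by Han and Krogh [2], and through approximate bisimulation by Girard and Pappas [3]. The analytical bound on the input-driven error in [1] is the $L_1$ estimate $2\sum_{j>k}(2j-1)\sigma_j$ for balanced truncation. Estimates of this kind go back to [4, 5]. All of these works reduce LTI systems to LTI models.

Two classical facts suggest that nothing is lost in doing so. In the Hankel norm, an LTI model of order $k$ is as good as an arbitrary operator of rank $k$ [6, 7]; see [8] for the formulation with Kolmogorov widths. For rejecting bounded disturbances, Shamma and Dahleh [9] proved that linear time-varying controllers do no better than LTI ones. The first fact concerns energy rather than amplitude, and the second places no limit on the order. Reduction of time-varying systems in the energy norm is studied in [10].

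Our construction draws on matrix rigidity. Alman and Williams [11] used interpolation on the typical values of a concentrated statistic to show that the Walsh–Hadamard matrix is low-rank plus sparse. Dvir and Liu [12] treated Fourier and circulant matrices, and Kivva [13] improved the bounds for Kronecker products. Approximation by a polynomial in commuting operators appears for the Walsh–Hadamard matrix in [14, Section 6].

Sparsity does not bound a peak error, because the changed entries may be large. Closer to our needs is Malykhin's low-dimensional approximation of the Walsh system in $L_p$, $p<2$ [15]. Sinai [16] proved non-rigidity of the trigonometric system in these spaces, and Malykhin [17] studies further orthonormal systems and Fourier matrices. Our Lemma 1 belongs to this line of work. We use it as a tool and prove it with the parameters we need. Our contribution is the set of theorems on dynamical systems, for which we know no precedent.

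**Contributions and Organization.** The paper establishes:

(a) a periodically switched abstraction for every stable LTI system with a large time-scale ratio $N$, whose peak error is controlled, up to a factor $N^\varepsilon$, by a single Hankel singular value, at a cost of $N^{1-c}$ extra states per input and output (Theorem 1);

(b) a corresponding lower bound for all linear time-varying abstractions of SISO systems (Theorem 2);

(c) a conversion of such abstractions into LTI ones, which limits the benefit of switching (Theorem 3); and

(d) a family of SISO systems for which switching gives a polynomial gain in order and a nearly maximal gain in precision at the same time (Theorem 4).

Section 2 fixes definitions. Section 3 presents the construction and Section 4 its limits. Section 5 recalls how abstractions are used in verification, and Section 6 analyzes the separating family. The longer proofs are in the Appendix.

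## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. We write $\|\cdot\|_\infty$ for the maximum norm of a vector and for the largest absolute row sum of a matrix. The norm of $L_1(0,\infty)$ is $\|\cdot\|_1$, and $\mathrm i=\sqrt{-1}$.

The full-order system $\Sigma$ is
$$\dot x=Ax+Bu,\qquad y=Cx,$$
with real matrices, $A$ Hurwitz, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. An input is *admissible* if it is measurable and $\|u(t)\|_\infty\le1$ for all $t$. The impulse response is $h(t)=Ce^{At}B$. The Hankel singular values $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of the operator $H$ with kernel $h(t+\tau)$ on $L_2(0,\infty)$.

**Definition 1 (Time-Scale Ratio).** Let $N\ge2$ and $\gamma>0$. We write $\Sigma\in\mathcal S(N,\gamma)$ if, for some $\Omega>0$,
$$\|h^{(j)}(t)\|\le\gamma\,\Omega^{j+1}e^{-\Omega t/N}\qquad(t\ge0,\ j=0,1,2,\dots).\tag{1}$$

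Every stable system belongs to such a class. If $\|A\|\le\Omega$ and $\|e^{At}\|\le\mu e^{-\alpha t}$, take $N=\max(2,\Omega/\alpha)$ and $\gamma=\mu\|B\|\|C\|/\Omega$. The dimension of $x$ is unrestricted. Rescaling time changes neither peak errors nor Hankel singular values, so in proofs we may assume $\Omega=1$.

**Definition 2 (Reduced Models).** A *linear time-varying (LTV) model* of order $k$ has state $z(t)\in\mathbb R^k$ and equations
$$\dot z=A_r(t)z+B_r(t)u,\qquad y_r=C_r(t)z.$$
The matrices are real, measurable and locally bounded. Linear resets $z(t_j)=R_jz(t_j^-)$ are allowed at prescribed times without a finite accumulation point. The model is a *periodically switched system (PSS)* if its matrices are piecewise constant and all its data, including the resets, are periodic. It is *LTI* if its matrices are constant and it has no resets.

Switching therefore depends only on time, never on the input or the state.

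**Definition 3 (Output Abstraction, after [1]).** A reduced model is an *output abstraction of $\Sigma$ with precision $\delta$* if, when $x(0)=0$ and $z(0)=0$,
$$\|y(t)-y_r(t)\|_\infty\le\delta$$
for every $t\ge0$ and every admissible input.

For a SISO LTI model with impulse response $h_r$, the smallest such $\delta$ is $\|h-h_r\|_1$.

*Remark 1.* A PSS abstraction also covers every initial state that an admissible input can reach from the origin. Prefix that input with zeros until its duration is a multiple of the period, and use the resulting state of the abstraction as $z(0)$. We do not treat other initial sets.

We use two classical results.

**Hankel-norm approximation [6, 7].** Let $h$ be the impulse response of a real, stable, finite-dimensional system in continuous or discrete time. For each $k\ge0$ there is a real stable system of order at most $k$, with impulse response $g$, such that the Hankel operator of $h-g$ has norm $\sigma_{k+1}$.

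**Nehari's theorem, matrix form [18, Chapter 2].** If the block Hankel matrix $[r_{i+j+1}]_{i,j\ge0}$ has norm at most $s$, then the $r_l$, $l\ge1$, are the Fourier coefficients of positive index of a matrix function on the unit circle whose spectral norm is at most $s$ almost everywhere.

## 3 Output Abstractions from Periodic Switching

After sampling and exponential weighting, a stable convolution is close to multiplication by a circulant matrix. If that matrix is close to a product $[U_iV_j]$ with small inner dimension, then the convolution is close to a periodic recursion with few states. The peak error is governed by the row sums of the difference. The low-rank matrix need not be circulant, and switching is what allows us to use this freedom.

### 3.1 Rank Reduction of Circulant Matrices

Let $F_M=M^{-1/2}[e^{2\pi\mathrm i jl/M}]_{0\le j,l<M}$ be the unitary Fourier matrix. Its row sums are large: $\|F_M\|_\infty=\sqrt M$.

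**Lemma 1.** *Let $0<\theta<1$. Let $Q\ge2$ be the least integer with $40(3+\ln Q)\le Q^{\theta/2}$, and put $\kappa=\theta^2/(72\ln Q)$. For every $M=Q^\nu$ with integer $\nu\ge2/\theta$, there is a complex matrix $W$ with*
$$\|W\|_\infty\le M^\theta,\qquad\operatorname{rank}(F_M-W)\le2M^{1-\kappa}.$$

See Appendix A.1 for the proof.

**Lemma 2.** *Let $M$ be as in Lemma 1. Let $(f_l)$ be an $M$-periodic sequence of real $p'\times m'$ matrices such that $\|\sum_{l=1}^Mf_l\zeta^l\|\le s$ whenever $\zeta^M=1$. Put $\mathcal C=[f_{i-j}]_{0\le i,j<M}$. Then there is a real matrix $L$ with*
$$\operatorname{rank}L\le4(m'+p')M^{1-\kappa},\qquad\|\mathcal C-L\|_\infty\le\sqrt{m'}\,M^{2\theta}s.$$

*Proof.* We have $\mathcal C=(\bar F_M\otimes I_{p'})D(F_M\otimes I_{m'})$, where $D$ is block diagonal with blocks $\sum_lf_l\zeta^l$. Hence $\|D\|_\infty\le\sqrt{m'}s$. The matrix $E=(\bar W\otimes I)D(W\otimes I)$ satisfies $\|E\|_\infty\le\sqrt{m'}M^{2\theta}s$, and
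$$\mathcal C-E=((\bar F_M-\bar W)\otimes I)D(F_M\otimes I)+(\bar W\otimes I)D((F_M-W)\otimes I).$$
This has rank at most $2(p'+m')M^{1-\kappa}$. Take $L=\operatorname{Re}(\mathcal C-E)$, which at most doubles the rank. ∎

### 3.2 The Error Bound

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $c>0$, of order $\varepsilon^3/\ln(1/\varepsilon)$, with the following property. For every $K\ge1$ there is $N_0=N_0(\varepsilon,K)$ such that, if $N\ge N_0$ and $\Sigma\in\mathcal S(N,\gamma)$, then for every $k\ge0$ the system $\Sigma$ has a PSS output abstraction of order at most*
$$k+(m+p)N^{1-c}$$
*and precision*
$$\delta=\sqrt m\,\big(N^\varepsilon\sigma_{k+1}+\gamma N^{-K}\big).\tag{2}$$

See Appendix A.2 for the proof.

*Remark 2.* The bound (2) holds on the infinite horizon and contains no sum over the neglected singular values. Section 6 shows that the theorem becomes false, for every $\varepsilon<1/2$, if "PSS" is replaced by "LTI".

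### 3.3 Cost of the Construction

The construction requires integrals of $h$ against polynomials, one Hankel-norm approximation, matrix products and a rank factorization. For fixed $\varepsilon$, all matrices after the first step have size polynomial in $N$, $m$ and $p$. The abstraction has $O_\varepsilon(N\ln^3N)$ modes, which share the same flow and differ only in their resets. The saving is in continuous state variables, not in stored coefficients.

## 4 Limits of Time-Varying Abstractions

In this section $\Sigma$ is SISO. We first show that the Hankel singular values limit every LTV model.

**Theorem 2.** *Suppose a stable SISO system has an LTV output abstraction of order $k\ge1$ and precision $\delta>0$. Then*
$$\sigma_{k'+1}<8\delta,\qquad\text{where }k'=\big\lfloor k\log_2(2+\|h\|_1/\delta)\big\rfloor.$$

See Appendix A.3 for the proof.

*Remark 3.* For $k\ge4N^{1-c}$, Theorem 1 gives a PSS of order at most $k$ with precision $N^\varepsilon\sigma_{\lfloor k/2\rfloor+1}+\gamma N^{-K}$. In this range of orders, the Hankel singular values therefore determine the best LTV precision, up to the factor $8N^\varepsilon$, a logarithmic factor in the order, and the additive term.

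The next theorem bounds the cost of removing the time variation.

**Theorem 3.** *Suppose a SISO system $\Sigma\in\mathcal S(N,\gamma)$ has an LTV output abstraction of order $k\ge1$ and precision $\delta>0$. Put $\Lambda=\log_2(2k+2k\gamma N^2/\delta)$. For every integer $q\ge k$, the system has a stable LTI output abstraction with*
$$\text{order }O(\Lambda q)\qquad\text{and}\qquad\text{precision }O\!\Big(\Lambda^2\Big(1+\frac k{\sqrt q}\Big)\delta\Big).$$
*The implied constants are absolute.*

See Appendix A.4 for the proof.

*Remark 4.* Ignore the powers of $\Lambda$. The choice $q=k$ shows that time variation improves the precision by at most a factor $\sqrt k$. The choice $q=k^2$ shows that it reduces the order at most quadratically.

## 5 Safety Verification with Switched Abstractions

The specification transformation of [1] uses only the output error, so it applies to PSS abstractions of LTI systems. We record it for a polytope $\{y:\Gamma y+\Psi\le0\}$.

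**Lemma 3.** *Take an output abstraction with precision $\delta$ and any set $\mathcal U$ of admissible inputs. Put $\Delta_i=\delta\sum_j|\Gamma_{ij}|$. On any time interval, and for inputs ranging over $\mathcal U$:*

1. *if $\Gamma y_r+\Psi+\Delta\le0$ always holds, then $\Gamma y+\Psi\le0$ always holds;*
2. *if $\Gamma y+\Psi+2\Delta\le0$ always holds, then the hypothesis of part 1 holds.*

*Proof.* Both parts follow from $|(\Gamma(y-y_r))_i|\le\Delta_i$. ∎

Thus one abstraction serves every input environment, provided that the safety margin is at least $2\Delta$.

## 6 Case Study: Damped Harmonic Modes

We now compare the model classes analytically. For an integer $N\ge2$, let
$$\Theta(t)=\Big(\frac{\sin\pi Nt}{N\sin\pi t}\Big)^2=\frac1N\sum_{|l|<N}\Big(1-\frac{|l|}N\Big)e^{2\pi\mathrm i lt}.$$
For $\xi\in\{-1,1\}^N$, let $\Sigma_\xi$ be the SISO system with impulse response
$$h_\xi(t)=e^{-t}f(t),\qquad f(t)=\sum_{j=0}^{N-1}\xi_j\,\Theta(t-j/N).\tag{3}$$
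It has at most $2N-1$ states and its poles lie among $-1+2\pi\mathrm i l$, $|l|<N$, as in a modal model of a damped string. Since $\Theta\ge0$ and $\sum_j\Theta(t-j/N)=1$, we have $|f|\le1$. Admissible inputs therefore give $|y|\le1$.

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that, as $N\to\infty$, the following hold for a fraction $1-o(1)$ of the vectors $\xi$.*

1. *We have $\sigma_1\le6\sqrt{(\ln N)/N}$, and $\Sigma_\xi$ has a PSS output abstraction of order at most $N^{1-c}$ and precision $N^{-1/2+\varepsilon}$.*
2. *Every LTI output abstraction of order at most $N/(100\ln N)$ has precision $\delta\ge1/80$.*
3. *Every LTV output abstraction of order $1\le k\le N/\ln^3N$ has precision $\delta\ge c_0\min(1,\sqrt N/k)/\ln^3N$, where $c_0>0$ is absolute.*

See Appendix A.5 for the proof.

**Discussion.** At order $k=\lfloor N^{1-c}\rfloor$, switching improves the precision by a factor of at least $k^{1/2-\varepsilon}/80$. This remains true when the LTI model has polynomially more states, up to the limit in part 2. The exponent $1/2$ in Remark 4 is therefore sharp. Part 3 shows that the exponent in Theorem 1 must satisfy $c\le\varepsilon$.

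For the specification $|y|\le1/100$, every LTI abstraction in part 2 leaves an empty tightened safe set. By Lemma 3, the smaller PSS certifies the specification for every input environment in which $|y|\le1/100-2N^{-1/2+\varepsilon}$.

*Remark 5.* The separation does not depend on resets. For large $N$, let $M\ge2N$ be the least power of $Q$, and put $\ell_a(t)=M^{-1}\sum_{l=1-N}^{M-N}e^{2\pi\mathrm i l(t-a/M)}$. Trigonometric interpolation gives
$$f(t-\tau)=\sum_{a,b=0}^{M-1}\ell_a(t)\,f\Big(\frac{a-b}M\Big)\,\ell_b(\tau).$$
By the estimate (4) below, $\sum_a|\ell_a(t)|\le3+\ln M$, and hence $\int_0^1|\ell_b|\le(3+\ln M)/M$. Apply Lemma 2 to the middle matrix with $s=M\max_l|\hat f_l|$, where $\hat f_l$ are the Fourier coefficients of $f$, and take real parts. The result is a model
$$\dot z=-z+B_r(t)u,\qquad y_r=C_r(t)z,$$
with continuous periodic $B_r,C_r$, order $O(M^{1-\kappa})$ and precision $O(M^{2\theta}\ln^2M\,\max_l|\hat f_l|)$. Uniform approximation of $B_r,C_r$ by step functions makes it a PSS. With $\theta=\varepsilon/4$ and the bound (11) below, it satisfies part 1.

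## 7 Conclusion and Future Work

Under bounded inputs, time invariance is a real restriction on abstractions of time-invariant systems. For SISO systems, periodic switching can improve the precision at order $k$ by a factor $k^{1/2-\varepsilon}$, and up to logarithms no linear time variation gains more than $\sqrt k$.

The results are structural. Our unoptimized proof gives $c<10^{-6}$, and we make no claim about systems of benchmark size or the running time of reachability tools. We have also not found the exact exponent of the gain in *order*, which is polynomial in the worst case and at most quadratic up to logarithms. Closing that gap and treating general high-dimensional initial sets remain open.

## A Appendix: Proofs of Theorems

### A.1 Proof of Lemma 1

We first treat the Kronecker power $F_Q^{\otimes\nu}$, and then pass to $F_M$ by interpolation.

*The Kronecker power.* The matrix $F_Q^2$ is a permutation and $F_Q^4=I$. The projection onto the eigenspace of $\mathrm i^r$ is $P_r=\frac14\sum_{j=0}^3\mathrm i^{-rj}F_Q^j$, so $\|P_r\|_\infty\le\sqrt Q$. Put $Z=P_1+2P_2+3P_3$ and
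$$S=\sum_{a=1}^{\nu}I^{\otimes(a-1)}\otimes Z\otimes I^{\otimes(\nu-a)}.$$
Then $\|S\|_\infty\le6\nu\sqrt Q$.

Tensor products of vectors from an eigenbasis of $F_Q$ form a basis of $\mathbb C^M$. On each of them $S$ has an integer eigenvalue $s$, and $F_Q^{\otimes\nu}$ has the eigenvalue $\mathrm i^s$. For a uniformly chosen basis vector, $s$ is a sum of $\nu$ independent variables in $[0,3]$. Let $\bar s$ be its mean.

Put $d=\lfloor\theta\nu\rfloor$, so that $\theta\nu/2\le d\le\nu$. By Hoeffding's inequality, the fraction of basis vectors with $|s-\bar s|>d/2$ is at most
$$2e^{-d^2/(18\nu)}\le2e^{-\theta^2\nu/72}=2M^{-\kappa}.$$
All other basis vectors have $s\in\{s_0,\dots,s_0+d\}$, where $s_0=\lceil\bar s-d/2\rceil$. By the binomial theorem, the polynomial
$$\mathcal P(s)=\mathrm i^{s_0}\sum_{j=0}^d(\mathrm i-1)^j\binom{s-s_0}j$$
equals $\mathrm i^s$ at these integers. Hence $\operatorname{rank}(F_Q^{\otimes\nu}-\mathcal P(S))\le2M^{1-\kappa}$.

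Since $|s_0|\le3\nu$, we have $\|S-(s_0+l)I\|_\infty\le10\nu\sqrt Q$ for $0\le l\le d$. With $X=10\sqrt2\,\nu\sqrt Q\ge d$, this gives
$$\|\mathcal P(S)\|_\infty\le\sum_{j=0}^d\frac{X^j}{j!}\le\Big(\frac{eX}d\Big)^d\le\Big(\frac{40\nu}d\Big)^dQ^{d/2}\le40^\nu M^{\theta/2}.$$
The last step uses $(40/t)^t\le40$ for $0<t\le1$.

*Interpolation.* The Lagrange polynomials for the $Q$-th roots of unity are $\ell_b(z)=Q^{-1}\sum_{j<Q}(ze^{-2\pi\mathrm i b/Q})^j$. At $z=e^{2\pi\mathrm i x}$ they satisfy $|\ell_b(z)|\le\min(1,1/(2Q\rho_b))$, where $\rho_b=\operatorname{dist}(x-b/Q,\mathbb Z)$. Each interval $[l/Q,(l+1)/Q)$ contains $\rho_b$ for at most two indices $b$. Therefore
$$\sum_b|\ell_b(z)|\le2+\sum_{l=1}^Q\frac1l\le3+\ln Q\qquad(|z|=1).\tag{4}$$

Write each index $j<M$ as $j=\sum_{a<\nu}j_aQ^a$ with $0\le j_a<Q$. To $v\in\mathbb C^M$ associate the polynomial
$$V(z_0,\dots,z_{\nu-1})=M^{-1/2}\sum_jv_j\prod_az_a^{j_a}.$$
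The entries of $F_Q^{\otimes\nu}v$ are the values of $V$ on the grid of $Q$-th roots of unity. The entries of $F_Mv$ are its values at the points $(\zeta,\zeta^Q,\dots,\zeta^{Q^{\nu-1}})$ with $\zeta^M=1$. Interpolating in each variable gives $F_M=\mathcal I\,F_Q^{\otimes\nu}$, where $\|\mathcal I\|_\infty\le(3+\ln Q)^\nu$ by (4).

Take $W=\mathcal I\,\mathcal P(S)$. The rank bound is preserved, and the choice of $Q$ gives
$$\|W\|_\infty\le\big(40(3+\ln Q)\big)^\nu M^{\theta/2}\le M^\theta.\qquad∎$$

### A.2 Proof of Theorem 1

Assume $\Omega=1$. Take $\theta=\varepsilon/4$, with $Q$ and $\kappa$ from Lemma 1, and set
$$J=\lceil\ln N\rceil,\qquad T=\lceil N\ln^2N\rceil,\qquad\lambda=e^{-1/T}.$$
Let $M$ be the least power of $Q$ with $M\ge T\ln T$. Then $M=O_\varepsilon(N\ln^3N)$, and Lemma 2 applies once $N$ is large.

Call a quantity *negligible* if it is at most $\gamma$ times a function of $N$ and $\varepsilon$ that decays faster than every power of $N$. Both $\gamma/J!$ and $\gamma e^{-T/N}$ are negligible, and they remain so after multiplication by a fixed power of $N$.

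**Step 1: passage to discrete time.** Let $\phi(s)\in\mathbb R^J$ list the orthonormal Legendre polynomials of degree less than $J$ on $[0,1]$. Since $|\phi_a|\le\sqrt{2a+1}$, we have $\|\phi(s)\|\le J$. Put $\Phi_m(s)=\phi(s)\otimes I_m$ and $\Phi_p(s)=\phi(s)\otimes I_p$. For $j\ge0$ and $l\ge1$, define
$$v_j=\int_0^1\Phi_m(s)u(j+s)\,ds,\qquad\hat h_l=\int_0^1\!\!\int_0^1\Phi_p(s)\,h(l+s-s')\,\Phi_m(s')^{\top}ds'\,ds.$$
Then $\|v_j\|_\infty\le1$ and $\|\hat h_l\|\le\gamma e^{-(l-1)/N}$. Substituting $t=i+s$ and $\tau=j+1-s'$ shows that $[\hat h_{i+j+1}]$ is the matrix of $H$ with respect to two orthonormal families. Its singular values are therefore at most those of $H$.

We next compare $h(l+s-s')$ with its orthogonal projection $\Phi_p(s)^\top\hat h_l\Phi_m(s')$ onto polynomials of degree less than $J$ in each variable. This projection increases the supremum of the spectral norm by at most a factor $J^2$. It also fixes the Taylor polynomial of $h$ at $l$ of degree $J-1$, evaluated at $l+s-s'$. By (1),
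$$\big\|h(l+s-s')-\Phi_p(s)^\top\hat h_l\Phi_m(s')\big\|\le(1+J^2)\,\gamma e^{-(l-1)/N}/J!.$$
The sum of these bounds over $l$ is negligible. On the current unit interval we use the Taylor polynomial of $h$ at $0$, whose error is at most $\gamma/J!$.

Consequently, for $t=i+s$ with integer $i\ge0$ and $0\le s<1$,
$$y(t)=\Phi_p(s)^\top\hat y_i+\sum_{a<J}h^{(a)}(0)\,w_a(t)+\eta(t).\tag{5}$$
Here $\|\eta(t)\|_\infty/\sqrt m$ is negligible, uniformly in $t$ and $u$, and
$$\hat y_i=\sum_{0\le j<i}\hat h_{i-j}v_j,\qquad w_a(t)=\int_i^t\frac{(t-\tau)^a}{a!}u(\tau)\,d\tau.$$

**Step 2: removal of the leading singular values.** The tail $\eta_0=\sum_{l>T}\|\hat h_l\|$ is negligible. Deleting it changes the Hankel matrix by at most $\eta_0$ in norm.

Put $\tilde h_l=\lambda^{-l}\hat h_l$ for $l\le T$, and $\tilde h_l=0$ for $l>T$. The Hankel matrix of $\tilde h$ is the truncated Hankel matrix multiplied on both sides by $\operatorname{diag}(e^{(i+1/2)/T})_{0\le i<T}$, which has norm at most $e$. Its $(k+1)$-st singular value is thus at most
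$$\bar\sigma=e^2(\sigma_{k+1}+\eta_0).$$

Hankel-norm approximation gives a real stable system of order at most $k$, with impulse response $(g_l)_{l\ge1}$, such that $r_l=\tilde h_l-g_l$ has Hankel norm at most $\bar\sigma$. By Nehari's theorem,
$$\|r_l\|\le\bar\sigma,\qquad\Big\|\sum_{l=1}^Mr_l\zeta^l\Big\|\le(1+\ln M)\,\bar\sigma\quad(|\zeta|=1).\tag{6}$$
For the second bound, convolve the bounded matrix function with $\sum_{l=1}^M\zeta^l$, whose mean modulus on the circle is at most $1+\ln M$.

**Step 3: compression of the remainder.** Let $(f_l)$ be $M$-periodic with $f_l=r_l$ for $1\le l\le M$. Apply Lemma 2 with $m'=Jm$, $p'=Jp$ and the bound (6), and factor the low-rank matrix. This gives real matrices, $M$-periodic in each index, with
$$f_{i-j}=U_iV_j+E_{ij}.$$
The inner dimension of $U_iV_j$ is at most $4J(m+p)M^{1-\kappa}$. Over one period,
$$\|[E_{ij}]\|_\infty\le\sqrt{Jm}\,M^{2\theta}(1+\ln M)\,\bar\sigma.$$
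For $l=i-j\ge1$ we now have
$$\hat h_l=\lambda^lg_l+\lambda^lU_iV_j+\Big[\lambda^lE_{ij}+\lambda^l(r_l-f_l)+\hat h_l\mathbf 1_{l>T}\Big].\tag{7}$$

Let $\hat y^r_i$ be the response to $(v_j)$ of the first two terms. To bound the contribution of $\lambda^lE_{ij}$, split the lags into consecutive runs of length $M$. Since $\lambda^M\le1/T\le1/2$, the weights in successive runs are at most $1,\frac12,\frac14,\dots$ The second term in the bracket vanishes for $l\le M$, and $\sum_{l>M}\lambda^l\le T\lambda^M\le1$. Therefore
$$\|\hat y_i-\hat y_i^r\|_\infty\le\sqrt{Jm}\,\big(2M^{2\theta}(1+\ln M)\,\bar\sigma+2\bar\sigma+\eta_0\big).\tag{8}$$

**Step 4: realization.** The kernel $\lambda^lg_l$ has a time-invariant realization of order at most $k$. The kernel $\lambda^{i-j}U_iV_j$ is realized by the recursion $z'_{j+1}=\lambda(z'_j+V_jv_j)$ with output $U_iz'_i$. Together they form an $M$-periodic system
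$$\hat z_{i+1}=\hat A\hat z_i+\hat B_iv_i,\qquad\hat y^r_i=\hat C_i\hat z_i.$$

The state of the PSS consists of $\hat z$, of $w_0,\dots,w_{J-1}\in\mathbb R^m$, and of $\psi_0,\dots,\psi_{J-1}\in\mathbb R^p$. Between integer times it obeys
$$\dot{\hat z}=0,\qquad\dot w_a=w_{a-1},\qquad\dot\psi_a=\psi_{a+1},\qquad y_r=\psi_0+\sum_{a<J}h^{(a)}(0)w_a,$$
with the conventions $w_{-1}=u$ and $\psi_J=0$.

The polynomials $(1-s)^a/a!$, $a<J$, span the same space as the entries of $\phi$. Hence $v_i$ is a fixed linear function of the values $w_a((i+1)^-)$. At time $i+1$, the reset does three things:

- it sets $\hat z$ to $\hat z_{i+1}$;
- it sets every $w_a$ to zero;
- it sets $\psi_a$ to the $a$-th derivative at $s=0$ of $\Phi_p(s)^\top\hat C_{i+1}\hat z_{i+1}$.

These resets are linear and $M$-periodic. The output $y_r(t)$ equals the right-hand side of (5), with $\hat y_i$ replaced by $\hat y^r_i$ and $\eta$ omitted.

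The order is at most $k+J(m+p)(4M^{1-\kappa}+1)$. Since $\|\Phi_p(s)^\top\|_\infty\le J^{3/2}$, equations (5) and (8) bound the error by
$$\sqrt m\,\Big(2e^2J^2\big(M^{\varepsilon/2}(1+\ln M)+1\big)\,\sigma_{k+1}+\text{negligible}\Big).$$
For $N\ge N_0(\varepsilon,K)$, these are within the stated bounds with $c=\kappa/2$. Finally, $\ln Q$ is of order $\theta^{-1}\ln(2/\theta)$, so $c$ is of order $\varepsilon^3/\ln(1/\varepsilon)$. ∎

### A.3 Proof of Theorem 2

Choose a time $t_0$, not a reset time, with $\int_{t_0}^\infty|h|\le\delta$. Consider inputs that vanish after $t_0$. The later output of the abstraction depends on the input only through $z(t_0)\in\mathbb R^k$. Hence
$$y_r(t_0+t)=\int_0^{t_0}L(t,\tau)\,u(t_0-\tau)\,d\tau$$
for a kernel $L$ of rank at most $k$. Extend $L$ by zero for $\tau>t_0$. Definition 3 and the choice of $t_0$ give
$$h(t+\tau)=L(t,\tau)+W(t,\tau),\qquad\sup_{t\ge0}\int_0^\infty|W(t,\tau)|\,d\tau\le2\delta.\tag{9}$$

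Regard these kernels as operators on complex $L_\infty(0,\infty)$. There $H=L+W$, with $\|W\|\le2\delta$ and $\|L\|\le\|h\|_1+2\delta$. We count large eigenvalues of $H$ with a perturbation determinant, a standard technique (see [19]). Factor $L=UV$ with bounded maps $V:L_\infty\to\mathbb C^k$ and $U:\mathbb C^k\to L_\infty$, and put
$$G(z)=I_k-zV(I-zW)^{-1}U,\qquad|z|<1/(2\delta).$$
Then $\det G$ is analytic and $\det G(0)=1$.

The nonzero eigenvalues of $I_k-G(z)$ are eigenvalues of $z(I-zW)^{-1}L$. For $|z|\le1/(4\delta)$, this operator has norm at most $1+\|h\|_1/(2\delta)$. Thus
$$|\det G(z)|\le(2+\|h\|_1/\delta)^k\qquad(|z|\le1/(4\delta)).$$
By Jensen's formula, $\det G$ has at most $k'$ zeros in $|z|\le1/(8\delta)$, counted with multiplicity.

For a SISO system, $H$ is self-adjoint on $L_2$, so the $\sigma_j$ are the moduli of its eigenvalues. Eigenfunctions for nonzero eigenvalues have the form $Ce^{At}x$ and therefore lie in $L_\infty$. Suppose $Hv=\lambda v$ with $|\lambda|\ge8\delta$, and put $z=1/\lambda$. Then
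$$v=z(I-zW)^{-1}UVv.$$
So $V$ maps the eigenspace injectively into $\ker G(z)$. The order of the zero of $\det G$ at $z$ is at least $\dim\ker G(z)$, and hence at least the multiplicity of $\lambda$. At most $k'$ singular values are therefore greater than or equal to $8\delta$. ∎

### A.4 Proof of Theorem 3

Assume $\Omega=1$ and put $R=2+2\gamma N^2/\delta$, so that $\Lambda=\log_2(kR)$. Since $\|h\|_1\le\gamma N$, the number $k'$ of Theorem 2 is at most $k\Lambda$.

By Theorem 2 and Hankel-norm approximation, there is a stable impulse response $g$ of order at most $k'$ such that $r=h-g$ has Hankel norm at most $8\delta$. By (9),
$$r(t+\tau)=L'(t,\tau)+W(t,\tau),$$
where $L'$ has rank at most $k_1=k+k'\le2k\Lambda$.

**Step 1: averaging at one time scale.** Fix $j\in\mathbb Z$ and put $T=2^j$. By (9) and Markov's inequality, the set
$$\mathcal G=\Big\{\tau\in[0,T]:\int_0^{4T}|W(t,\tau)|\,dt\le16\delta\Big\}$$
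has measure at least $T/2$. By Schur's test, $W$ has norm at most $\sqrt{32}\,\delta<6\delta$ from $L_2(\mathcal G)$ to $L_2(0,4T)$. Hence $L'$ has norm at most $14\delta$ between these spaces. Its singular value decomposition there is
$$L'(t,\tau)=\sum_{a\le k_1}s_a\varphi_a(t)\psi_a(\tau),\qquad0\le s_a\le14\delta,$$
with unit vectors $\varphi_a,\psi_a$, which we extend by zero to the real line.

For $x\in[T,4T]$ and $\tau\in\mathcal G$, we have $x-\tau\in[0,4T]$. Average the identity $r(x)=L'(x-\tau,\tau)+W(x-\tau,\tau)$ over $\tau\in\mathcal G$. This gives
$$\int_T^{4T}|r-\ell|\le16\delta,\qquad\text{where }\ell=\frac1{|\mathcal G|}\sum_as_a\,\varphi_a*\psi_a.$$
By Plancherel's theorem and the Cauchy–Schwarz inequality, $\ell(x)=\int_{\mathbb R}e^{\mathrm i\omega x}\rho(\omega)\,d\omega$ with $\int|\rho|\le28k_1\delta/T$.

**Step 2: sampling frequencies.** Fix a smooth function $\chi$ supported in $[1,4]$, with $0\le\chi\le1$ and $\sum_{j\in\mathbb Z}\chi(2^{-j}x)=1$ for $x>0$. Put $\chi_j(x)=\chi(2^{-j}x)$. The function $\chi_j(x)e^{x/T}$ is a dilate of a fixed smooth function with compact support. The $L_1$ norm of its Fourier transform is thus an absolute constant. Hence
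$$\chi_j(x)\ell(x)=e^{-x/T}\int_{\mathbb R}e^{\mathrm i\omega x}\rho'(\omega)\,d\omega,\qquad\int|\rho'|=O(k_1\delta/T).$$

We use Maurey's sampling argument [20]. Draw $q$ independent frequencies with density proportional to $|\rho'|$, and replace the integral by its unbiased empirical estimate. At each $x$, the expected absolute error of this estimate is at most $q^{-1/2}\int|\rho'|$. Multiply by $e^{-x/T}$, integrate over $x>0$, fix an outcome no worse than the mean, and take real parts. We obtain a stable impulse response $f_j$ of order at most $2q$. Together with Step 1, this gives
$$\|\chi_jr-f_j\|_1=O\big((1+k_1/\sqrt q)\,\delta\big),\qquad\|\chi_jr\|_1=O(k_1\delta).\tag{10}$$

**Step 3: combining the scales.** Put $\beta(t)=e^{-t/R}-e^{-Rt}$. Then
$$0\le\beta(t)\le\min(1,Rt,R/t),\qquad1-\beta(t)\le t/R+e^{-Rt}.$$
By (1), $\|(1-\beta)h\|_1\le\gamma(N^2+1)/R\le\delta$.

Let $J=\lceil\log_2(k_1R)\rceil=O(\Lambda)$ and define
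$$h_r=\beta\Big(g+\sum_{|j|\le J}f_j\Big).$$
This is the impulse response of a stable LTI model of order at most $2(k'+2q(2J+1))=O(\Lambda q)$. Its error is
$$h-h_r=(1-\beta)h+\beta\sum_{|j|\le J}(\chi_jr-f_j)+\beta\sum_{|j|>J}\chi_jr.$$
On the support of $\chi_j$ we have $\beta\le4R\,2^{-|j|}$. By (10), the last term therefore has $L_1$ norm $O(k_1\delta R\,2^{-J})=O(\delta)$. The middle term has $L_1$ norm $O(\Lambda(1+k_1/\sqrt q)\delta)$. Since $k_1\le2k\Lambda$, the theorem follows. ∎

### A.5 Proof of Theorem 4

Choose $\xi$ uniformly at random. Bernstein's inequality for trigonometric polynomials gives $|h_\xi^{(j)}(t)|\le(2\pi N)^je^{-t}$. Hence $\Sigma_\xi\in\mathcal S(2\pi N,1/(2\pi N))$, with $\Omega=2\pi N$.

**Part 1.** The Fourier coefficients of $f$ satisfy $|\hat f_l|\le N^{-1}|\sum_j\xi_je^{-2\pi\mathrm i jl/N}|$. Apply Hoeffding's inequality to the real and imaginary parts of these $N$ distinct sums. With probability at least $1-4/N$,
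$$\max_l|\hat f_l|\le\sqrt{8(\ln N)/N}.\tag{11}$$

The kernel of $H$ is $\sum_l\hat f_l\,e_l(t)e_l(\tau)$, where $e_l(t)=e^{(-1+2\pi\mathrm i l)t}$. Parseval's identity on successive unit intervals gives $\|\sum_la_le_l\|_{L_2}^2\le2\sum_l|a_l|^2$. Thus
$$\sigma_1\le2\max_l|\hat f_l|\le6\sqrt{(\ln N)/N}.$$
Now apply Theorem 1 with $k=0$, $K=1$ and $\varepsilon/2$ in place of $\varepsilon$. Halving the resulting exponent $c$ absorbs the constant factors for large $N$.

**Part 2.** We use Warren's theorem [21] in the form given in [22]: if $N\ge v$, then $N$ real polynomials of degree at most $D$ in $v$ variables attain at most $(8eDN/v)^v$ sign vectors in $\{-1,0,1\}^N$.

Let $k=\lfloor N/(100\ln N)\rfloor$. Consider all real sequences $(g_0,\dots,g_{N-1})$ that satisfy a monic linear recurrence of order $k$. Each term is a polynomial of degree at most $N$ in the $k$ recurrence coefficients and the $k$ initial values. For large $N$, the number of sign vectors of such sequences is at most
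$$(4eN^2/k)^{2k}\le N^{5k}\le e^{N/20}.$$
A fixed sign vector agrees with $\xi$ in at least $3N/4$ positions with probability at most $e^{-N/8}$. Hence, with probability $1-o(1)$, *every* such sequence satisfies
$$\xi_jg_j\le0\quad\text{for at least }N/4\text{ indices }j.\tag{12}$$

Fix such a $\xi$. Let $h_r$ be the impulse response of any LTI model of order at most $k$, stable or not. For each $s\ge0$, the Cayley–Hamilton theorem applied to $e^{A_r/N}$ shows that $g_j=h_r(s+j/N)$ is one of these sequences.

For $0\le s\le1/(4N)$ we have $\Theta(s)\ge8/\pi^2$. The translates of $\Theta$ in (3) are nonnegative and sum to one, so
$$\xi_jh_\xi(s+j/N)\ge e^{-1}(2\Theta(s)-1)>0.6/e\qquad(0\le j<N).$$
Combining this with (12) gives
$$\|h_\xi-h_r\|_1\ge\int_0^{1/(4N)}\sum_{j<N}\big|(h_\xi-h_r)(s+j/N)\big|\,ds\ge\frac1{4N}\cdot\frac N4\cdot\frac{0.6}e>\frac1{80}.$$

**Part 3.** Take an LTV abstraction of order $k\le N/\ln^3N$ and precision $\delta$. It also has precision $\delta'=\max(\delta,1/N)$, and for this value $\Lambda=O(\ln N)$.

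Apply Theorem 3 with $q=\lfloor c_1N/\ln^2N\rfloor$, where $c_1>0$ is a small absolute constant. For large $N$ we have $q\ge k$, and the resulting LTI model has order at most $N/(100\ln N)$. Part 2 then gives
$$\frac1{80}\le O\!\Big(\ln^2N\Big(1+\frac{k\ln N}{\sqrt N}\Big)\Big)\,\delta'.$$
Hence $\delta'\ge c_0\min(1,\sqrt N/k)/\ln^3N$. This bound exceeds $1/N$ for large $N$, so $\delta'=\delta$. ∎
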